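# Distributionally-Robust Learning from Locally Differentially-Private Data: A Single-Scale Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Farokhi's theorem that a Wasserstein ball around the empirical distribution of a locally differentially-private dataset contains the clean distribution with high probability. The original proof relies on the Fournier–Guillin concentration inequality. We replace it with one rounding of the data and one Chernoff bound. This is possible because the prescribed radius exceeds the mean size of the noise by a margin that does not shrink as the dataset grows. The proof covers all dimensions and sample sizes, and shows that the sampling term in the radius can eventually be dropped. One exponent in the original statement is too strong for the tails of the noise. We correct it in exactly the cases where it is false. The out-of-sample guarantees follow at once. Finally, for Gaussian data, we recover the semi-definite reformulation by completing a square.

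## 1 Introduction

Machine learning often needs records that their owners are unwilling to reveal. Local differential privacy lets each owner add noise to a record before releasing it [1], [2]. The learner then sees only noisy data but is judged on clean data. Farokhi [3] addressed this mismatch with distributionally-robust optimization. His main result [3, Theorem 2] gives a radius for which the Wasserstein ball around the noisy empirical distribution contains the clean distribution. The guarantees for robust and regularized learning [3, Theorems 3 and 4] are its consequences.

The proof in [3] invokes, through [4], the concentration inequality of Fournier and Guillin [5]. That inequality is proved by coupling at all dyadic scales, Poissonizing and de-Poissonizing the sample, and treating the tails separately. Other routes to Wasserstein concentration are known. Bolley, Guillin, and Villani [6] truncate the distribution, cover a space of measures, and apply Sanov-type and transport-entropy inequalities. Boissard [7] simplifies their argument by tensorizing a transport-entropy inequality and then estimating the expected distance. Lei [8] combines a multiscale estimate of the expected distance with a Bernstein-type McDiarmid inequality. The recent bounds of Dedecker, Fischer, and Michel [9] use a lemma of [5] for exponential tails.

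In this paper, we show that the theorem needs none of these tools. Its radius is larger than the mean size of the noise by a fixed margin, so no rate of convergence for empirical measures is required. We spend part of the margin on rounding the data to a finite set that does not depend on the sample size. The noise, rounding error, and sampling error are then bounded together by a maximum of finitely many averages of i.i.d. scalar variables. One exponential Markov inequality handles both regimes of the theorem.

The closest earlier arguments are those of [6], [7], which also discretize at one scale and accept a prefactor depending on that scale. Matching noisy samples to their clean counterparts appears in [10]. The union bound over subsets of a finite alphabet is classical (see, e.g., [11]), as is Chernoff's method [12]. Our contribution is to notice the margin and use it to reduce the whole theorem to these elementary steps.

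## 2 Overview of the Wasserstein Distance

All norms are Euclidean. For $q\in\{1,2\}$ and distributions with finite $q$-th moments, let
$$
\mathfrak W_q(\mathbb P_1,\mathbb P_2):=\inf\big(\mathbb E\|\xi_1-\xi_2\|^q\big)^{1/q},
$$
where the infimum runs over couplings of $\xi_1\sim\mathbb P_1$ and $\xi_2\sim\mathbb P_2$. The only result that we quote from optimal transport is that $\mathfrak W_1$ satisfies the triangle inequality [13, Theorem 7.3].

Two bounds follow from the definition. If $f$ is $L$-Lipschitz, integrating $f(\xi_1)-f(\xi_2)\le L\|\xi_1-\xi_2\|$ gives
$$
\mathbb E^{\mathbb P_1}f-\mathbb E^{\mathbb P_2}f\le L\,\mathfrak W_1(\mathbb P_1,\mathbb P_2). \tag{1}
$$
If both distributions are supported on a finite set $S$, then
$$
\mathfrak W_1(\mathbb P_1,\mathbb P_2)\le \operatorname{diam}(S)\max_{T\subseteq S}\big(\mathbb P_1(T)-\mathbb P_2(T)\big). \tag{2}
$$
To see this, leave the common mass at each point in place. The remaining mass equals the maximum in (2), and none of it travels farther than $\operatorname{diam}(S)$.

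## 3 Distributionally-Robust Learning with Private Data

### 3.1 Expected Risk Minimization

We use the setting of [3]. The clean records $\xi_i=(x_i,y_i)\in\mathbb R^{p_x}\times\mathbb R^{p_y}$, $1\le i\le n$, are i.i.d. with distribution $\mathbb P$. Here $p_x,p_y\ge1$ and $p:=p_x+p_y$. For a model $\mathfrak M$ with parameter $\theta\in\Theta$ and a loss $\ell$, write
$$
\ell_\theta(x,y):=\ell(\mathfrak M(x;\theta),y),\qquad J(\theta):=\mathbb E^{\mathbb P}\ell_\theta,\qquad J^*:=\min_{\theta\in\Theta}J(\theta).
$$
As in [3], the expected losses and their minimizers are taken to exist, and the data are light-tailed.

**Assumption 1.** There is $a>1$ with $\mathbb E^{\mathbb P}\exp(\|\xi\|^a)<\infty$.

### 3.2 Local Differential Privacy

The noise is calibrated to the range of the features.

**Assumption 2.** The features lie in a box $[\underline x,\overline x]^{p_x}$ with $\underline x<\overline x$.

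Put $\Delta:=(\overline x-\underline x)p_x$, and fix privacy parameters $\epsilon>0$ and $\delta\in(0,1)$. The learner receives $\tilde\xi_i:=(x_i+w_i,y_i)$. The vectors $w_i$ are i.i.d., independent of the data, and have i.i.d. centered coordinates. The table gives the coordinate distribution, its standard deviation $\sigma$, and a tail exponent $b$.

| Mechanism | $\sigma$ | $b$ |
|---|---|---|
| Laplace, with scale $\Delta/\epsilon$ | $\sqrt2\,\Delta/\epsilon$ | $1$ |
| Gaussian | $\sqrt{2\log(1.25/\delta)}\,\Delta/\epsilon$ | $\min\{a,2\}$ |

For both mechanisms, the privacy term in the radius of [3] is
$$
r:=\sqrt p\,\sigma .
$$
Since $\mathbb E\|w\|\le(\mathbb E\|w\|^2)^{1/2}=\sqrt{p_x}\,\sigma$, there is a positive margin
$$
g:=r-\mathbb E\|w\|\ \ge\ (\sqrt p-\sqrt{p_x})\,\sigma>0. \tag{3}
$$
We also have
$$
\mathbb E\exp(\alpha\|w\|^b)<\infty\quad\text{for some }\alpha>0. \tag{4}
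$$
For Laplace noise, use $\|w\|\le\sum_j|w^{(j)}|$ and take $\alpha<\epsilon/\Delta$. For Gaussian noise, use $\|w\|^b\le1+\|w\|^2$ and take $\alpha<1/(2\sigma^2)$.

### 3.3 Distributionally-Robust Learning

Let $\widehat{\mathbb D}_n$ be the empirical distribution of $\tilde\xi_1,\dots,\tilde\xi_n$. The next theorem bounds its distance from the clean distribution.

**Theorem 1.** *Fix either mechanism. There are constants $c_1\ge1$ and $c_2>0$ such that, for all $n\ge1$ and $s\ge r$,*
$$
\Pr\{\mathfrak W_1(\widehat{\mathbb D}_n,\mathbb P)>s\}\le c_1\exp(-c_2ns^b). \tag{5}
$$
*In particular, for all $n\ge1$ and $\gamma\in(0,1)$,*
$$
\Pr\{\mathfrak W_1(\widehat{\mathbb D}_n,\mathbb P)\le \zeta(\gamma)+r\}\ge1-\gamma, \tag{6}
$$
*where*
$$
\zeta(\gamma):=\begin{cases}\nu^{1/\max\{p,2\}},&\nu\le1,\\ \nu^{1/b},&\nu>1,\end{cases}
\qquad \nu:=\frac{\log(c_1/\gamma)}{c_2n}. \tag{7}
$$

Statement (6) is [3, Theorem 2] without the restriction $p\ne2$, except that [3] prints $1/a$ in the second line of (7). The statements therefore agree when $b=a$. When $b<a$, the printed statement is false, as Proposition 1 shows below.

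*Proof.* **Rounding.** Let $k\ge1$ be an integer. If $\|\xi\|\le k$, obtain $[\xi]$ by rounding each coordinate of $\xi$ toward zero to a multiple of $1/k$. Otherwise, set $[\xi]:=0$. The range $S$ of this map is finite and has diameter at most $2k$. Moreover,
$$
\|\xi-[\xi]\|\le\min\big\{\|\xi\|,\ (\sqrt p+\|\xi\|^2)/k\big\}.
$$
Hence we can fix $k$ so that $\eta:=\mathbb E\|\xi-[\xi]\|\le g/4$.

Let $\mathbb Q$ be the distribution of $[\xi]$, and let $\widehat{\mathbb Q}_n$ be the empirical distribution of the $[\xi_i]$. For $T\subseteq S$, define
$$
Y_i(T):=\|w_i\|+\|\xi_i-[\xi_i]\|+2k\big(\mathbf 1\{[\xi_i]\in T\}-\mathbb Q(T)\big)+\eta .
$$
Then
$$
\begin{aligned}
\mathfrak W_1(\widehat{\mathbb D}_n,\mathbb P)
&\le \mathfrak W_1(\widehat{\mathbb D}_n,\widehat{\mathbb Q}_n)+\mathfrak W_1(\widehat{\mathbb Q}_n,\mathbb Q)+\mathfrak W_1(\mathbb Q,\mathbb P)\\
&\le\max_{T\subseteq S}\frac1n\sum_{i=1}^nY_i(T).
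\end{aligned} \tag{8}
$$
Here we matched $\tilde\xi_i$ to $[\xi_i]$ in the first term, used (2) in the second, and coupled $[\xi]$ with $\xi$ in the third.

**Chernoff bound.** Fix $T$. The variables $Y_i=Y_i(T)$ are i.i.d. and satisfy
$$
\mathbb EY_1=\mathbb E\|w\|+2\eta\le r-g/2,\qquad |Y_1|\le V:=\|w_1\|+\|\xi_1\|+2k+g .
$$
We have $V^b\le3^b(\|w_1\|^b+\|\xi_1\|^b+(2k+g)^b)$ and $b\le a$. By (4), Assumption 1, and independence, $\mathbb E\exp(\alpha'V^b)<\infty$ for some $\alpha'>0$.

Choose $\kappa>0$ with $\kappa\,\mathbb EV^b\le g/4$, and consider the convex function
$$
\varphi(z):=z-r+\kappa|z|^b .
$$
Then $\mathbb E\varphi(Y_1)\le-g/4$. Since $V\ge1$, we also have $|\varphi(Y_1)|\le H:=r+(1+\kappa)V^b$. The inequality $e^t\le1+t+t^2e^{|t|}$ now gives
$$
\mathbb Ee^{\lambda\varphi(Y_1)}\le1-\lambda g/4+\lambda^2\,\mathbb E\{H^2e^{\lambda H}\}\le1
$$
for a sufficiently small $\lambda>0$. Neither $\kappa$ nor $\lambda$ depends on $T$ or $n$.

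If $\frac1n\sum_iY_i>s\ge r$, convexity gives $\frac1n\sum_i\varphi(Y_i)\ge\varphi(\frac1n\sum_iY_i)\ge\kappa s^b$. By Markov's inequality,
$$
\Pr\Big\{\frac1n\sum_{i=1}^nY_i>s\Big\}\le e^{-\lambda\kappa ns^b}\big(\mathbb Ee^{\lambda\varphi(Y_1)}\big)^n\le e^{-\lambda\kappa ns^b}.
$$
A union bound in (8) proves (5) with $c_1:=2^{|S|}$ and $c_2:=\lambda\kappa$.

Finally, $b\le2$ implies $\zeta(\gamma)^b\ge\nu$ in both cases of (7). At $s=\zeta(\gamma)+r$, the right side of (5) is thus at most $c_1e^{-c_2n\nu}=\gamma$. ∎

We now turn to learning. For a radius $\rho>0$, the robust and regularized problems of [3] are
$$
\hat J_n:=\min_{\theta\in\Theta}\ \sup_{\mathbb G:\,\mathfrak W_1(\mathbb G,\widehat{\mathbb D}_n)\le\rho}\mathbb E^{\mathbb G}\ell_\theta,
\qquad
\tilde J_n:=\min_{\theta\in\Theta}\big[\mathbb E^{\widehat{\mathbb D}_n}\ell_\theta+\rho L(\theta)\big].
$$
The second problem presumes that $\ell_\theta$ is $L(\theta)$-Lipschitz. Denote the respective minimizers by $\hat\theta_n$ and $\tilde\theta_n$. The standard argument of [4] then yields [3, Theorems 3 and 4], with the same correction of the exponent.

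**Theorem 2.** *Let $\beta\in(0,1)$ and $\rho=\zeta(\beta)+r$. With probability at least $1-\beta$,*
$$
J^*\le J(\hat\theta_n)\le\hat J_n
\qquad\text{and, for Lipschitz losses,}\qquad
J^*\le J(\tilde\theta_n)\le\tilde J_n .
$$

*Proof.* The lower bounds hold by the definition of $J^*$. By (6), we have $\mathfrak W_1(\widehat{\mathbb D}_n,\mathbb P)\le\rho$ with probability at least $1-\beta$. On this event, $\mathbb G=\mathbb P$ is feasible in the supremum, which gives the first upper bound. Applying (1) to $\ell_{\tilde\theta_n}$ gives the second. ∎

It remains to justify the exponent $1/b$. The proof in [3] treats the noisy data as satisfying Assumption 1. This fails for Laplace noise whenever $a>1$, and for Gaussian noise whenever $a>2$. In these cases the conclusions fail too.

**Proposition 1.** *Suppose that $b<a$, and replace $1/b$ by $1/a$ in (7). For every $\mathbb P$ satisfying Assumptions 1 and 2, no constants $c_1,c_2>0$ make (6) valid for all $n$ and $\gamma$. The same holds for each guarantee in Theorem 2, with a suitable Lipschitz loss.*

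*Proof.* Take $n=1$ and let the loss be the first feature, $\ell_\theta(x,y)=x^{(1)}$, with $L(\theta)=1$. Then $J(\theta)\ge\underline x$, while (1) gives
$$
\hat J_1\le\tilde J_1\le\overline x+w_1^{(1)}+\rho .
$$
Both guarantees, and hence also the inequality $\mathfrak W_1(\widehat{\mathbb D}_1,\mathbb P)\le\rho$, fail on the event
$$
w_1^{(1)}<-\rho-(\overline x-\underline x). \tag{9}
$$
For large $t$, put $\gamma=\beta=c_1\exp(-c_2t^a)$, so that $\rho=t+r$. The negative logarithm of the probability of (9) is asymptotic to $\sqrt2\,t/\sigma$ for Laplace noise and to $t^2/(2\sigma^2)$ for Gaussian noise. Since $b<a$, this is $o(t^a)$. The probability of (9) therefore exceeds $\gamma$ for large $t$. ∎

**Remark 1 (Large Datasets).** By (5), the smaller radius $\max\{r,\nu^{1/b}\}$ also suffices. In particular, the term $\zeta(\gamma)$ can be removed once $n\ge\log(c_1/\gamma)/(c_2r^b)$.

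**Remark 2 (Constants).** The choices of $k$, $\kappa$, and $\lambda$ require only upper bounds on moments of the data. Thus $c_1,c_2$ depend only on $p_x$, $p_y$, $a$, a bound on the moment in Assumption 1, and the noise distribution.

As in [3], the noise is fixed before the constants are chosen. Some dependence on it is unavoidable: if $\zeta(\gamma)$ stayed fixed as $\sigma\to\infty$, the probability of (9) would tend to a positive limit independent of $\gamma$. Our constants are not optimized, and they also deteriorate as $\sigma\to0$, which those in [5] do not. The argument uses the privacy noise in an essential way and does not reprove the noiseless inequality of [5].

## 4 Linear Regression with Gaussian Data

For Gaussian data, [3, Theorem 6] reformulates robust linear regression as a semi-definite program. That result is independent of Section 3. Its derivation uses the closed form of $\mathfrak W_2$ between Gaussian distributions and a duality result from [14]. For completeness, we verify it directly. The idea is the familiar Lagrangian treatment of quadratic losses [14], [15].

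Let $\widehat\mu$ and $\widehat\Sigma\succeq0$ be the sample mean and covariance of the noisy data. For $\rho>0$, let $\mathcal G$ be the set of Gaussian distributions with mean $\widehat\mu$ within $\mathfrak W_2$-distance $\rho$ of $\mathcal N(\widehat\mu,\widehat\Sigma)$. For the model $Ax+B$, put $C:=[A\ \ {-I}]$ and $R:=\widehat\Sigma^{1/2}$.

**Theorem 3.** *For all $A$ and $B$,*
$$
\sup_{\mathbb G\in\mathcal G}\mathbb E^{\mathbb G}\|Ax+B-y\|^2=\|C\widehat\mu+B\|^2+\inf_{\tau,Z}\big[\tau(\rho^2-\operatorname{trace}\widehat\Sigma)+\operatorname{trace}Z\big],
$$
*where the infimum is subject to*
$$
\begin{bmatrix}Z&\tau R&0\\ \tau R&\tau I&C^\top\\0&C&I\end{bmatrix}\succeq0. \tag{10}
$$
*The infimum is unchanged if we require $\tau I\succ C^\top C$ and $Z=Z_\tau:=\tau^2R(\tau I-C^\top C)^{-1}R$.*

*Proof.* Centering separates the term $\|C\widehat\mu+B\|^2$. It remains to maximize $\mathbb E\|Cv\|^2$, where $v$ is a centered Gaussian vector whose distribution is within distance $\rho$ of $\mathcal N(0,\widehat\Sigma)$.

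Evaluate the quadratic form of (10) at $(-u,v,z)$ and minimize over $z$. This shows that (10) holds exactly when
$$
F(u,v):=u^\top(Z-\tau\widehat\Sigma)u+\tau\|v-Ru\|^2-\|Cv\|^2\ge0\quad\text{for all }u,v.
$$
It also forces $\tau\ge0$. Any coupling with $\mathcal N(0,\widehat\Sigma)$ can be written as $(v,Ru)$ with $u$ standard normal, by adding independent coordinates along $\ker R$ if necessary. Taking expectations in $F\ge0$ and then the infimum over couplings proves "$\le$".

Conversely, let $\tau_0$ be the largest eigenvalue of $C^\top C$, with unit eigenvector $e$. For $\tau>\tau_0$, set $Z=Z_\tau$ and $K_\tau:=\tau(\tau I-C^\top C)^{-1}R$. Then
$$
F(u,v)=(v-K_\tau u)^\top(\tau I-C^\top C)(v-K_\tau u)\ge0,
$$
so $(\tau,Z_\tau)$ is feasible. The function $h(\tau):=\mathbb E\|(K_\tau-R)u\|^2$ is continuous and tends to zero as $\tau\to\infty$. Whenever $h(\tau)\le\rho^2$, take an independent scalar standard normal $u_0$ and put
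$$
v:=K_\tau u+\sqrt{\rho^2-h(\tau)}\,u_0e .
$$
This vector is feasible because $\mathbb E\|v-Ru\|^2=\rho^2$. The gap between the two objectives is $\mathbb EF(u,v)=(\tau-\tau_0)(\rho^2-h(\tau))$. If $h(\tau)=\rho^2$ for some $\tau$, the gap is zero. Otherwise $h<\rho^2$ on $(\tau_0,\infty)$, and the gap tends to zero as $\tau\downarrow\tau_0$. ∎

Minimizing over $A$ and $B$ gives the program of [3, Theorem 6]. The restricted infimum is the function $f(A)$ from which the regularizer in [3] is built.

## 5 Conclusions

We proved the ambiguity-set theorem for locally differentially-private data using one rounding and one Chernoff bound. The margin between the radius and the mean size of the noise removed the need for general Wasserstein concentration results. The argument also covered dimension two, eliminated the sampling term for large datasets, and gave the correct tail exponent for each mechanism. The learning guarantees followed directly, and the Gaussian reformulation was obtained by completing a square.
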